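# The Number of Gaussian Measurements for Block Generalized OMP on Strongly-Decaying Signals

Claude

*Autonomous unpublished manuscript*

**Abstract** Block generalized orthogonal matching pursuit (BgOMP) selects $N$ blocks per iteration. We ask how many rows an $m\times Ld$ Gaussian matrix needs so that, for all $\sigma$-strongly-decaying block $K$-sparse signals with block size $d$, every iteration selects a true block until the support is found. Put $\rho=\min\{K,\sigma/(\sigma-1)\}$ and
$$M=dNK+K\sqrt{d\rho\min\{d,N\}}+d\rho^2/N .$$
In the noiseless case, this holds with high probability if $CM\log(Ld)\le m\le Ld/16$. It fails with probability at least $1/2$ if $m\le cM$, provided that $K\ge2$ and $(m+N)^4\le L\le e^{cm}$. Thus, where the middle term dominates, selecting more blocks does not help, and costs a factor $\sqrt{\min\{d,N\}}$ up to a logarithm. With one additional term and a minimum magnitude condition, the upper bound also covers $l_2$-bounded noise.

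**Key words** compressed sensing; strongly-decaying signal; block generalized OMP; Gaussian matrix; lower bound

**2020 MR Subject Classification** 94A12; 60B20

## 1 Introduction

Compressed sensing seeks a sparse vector $x\in\mathbb R^n$ from measurements
$$y=\Phi x+v,\qquad \Phi\in\mathbb R^{m\times n},\quad \|v\|_2\le\epsilon. \tag{1.1}$$
Let $n=Ld$, and divide $x$ and $\Phi$ into blocks $x[i]\in\mathbb R^d$ and $\Phi[i]\in\mathbb R^{m\times d}$. The block restricted isometry constant $\delta_s$ [2] is the least $\delta$ such that $\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ whenever $x$ has at most $s$ nonzero blocks. We study the following algorithm [3].

**Algorithm 1 (BgOMP)** Start with $k=0$, $\Lambda^0=\emptyset$ and $r^0=y$. While $\|r^k\|_2>\epsilon$:

1. Form $\Lambda^{k+1}$ by adding to $\Lambda^k$ the $N$ indices $j\notin\Lambda^k$ with the largest correlations $\|\Phi[j]^Tr^k\|_2$.
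2. Let $\hat x$ minimize $\|y-\Phi\hat x\|_2$ among vectors supported on $\Lambda^{k+1}$.
3. Put $r^{k+1}=y-\Phi\hat x$ and increase $k$ by one.

For $\sigma>1$, a vector is *$\sigma$-strongly-decaying* if the norms of its nonzero blocks, arranged in decreasing order, have consecutive ratios at least $\sigma$. The positions of these blocks are arbitrary. Let $\Sigma(K,\sigma)$ be the set of such vectors with at most $K$ nonzero blocks.

Indices in the support $S$ of $x$ are called *true*, and the others *wrong*. We say that BgOMP *succeeds* if it does not stop before all of $S$ is selected, and every iteration until then selects a true index. Our results hold for any tie-breaking rule.

Davenport and Wakin [4] showed that decay relaxes the isometry condition for OMP, and Wen et al. [5] obtained sharp conditions for block OMP. Without decay, Chen and Ge [6] proved that $\delta_{NK+1}<(K/N+1)^{-1/2}$ is a sharp condition for BgOMP. Yang and Wang [1, Theorem 3.4] proved success on $\Sigma(K,\sigma)$ under a decay condition that requires
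$$\delta_{NK+1}^2\le\frac1{1+\varphi_K(\sigma)},\qquad \varphi_K(\sigma)=\frac{(\sum_{i=0}^{K-1}\sigma^{-i})^2}{\sum_{i=0}^{K-1}\sigma^{-2i}}. \tag{1.2}$$
Throughout the paper,
$$\rho=\min\Big\{K,\frac{\sigma}{\sigma-1}\Big\},\qquad q=\min\{d,N\},\qquad M=dNK+K\sqrt{dq\rho}+\frac{d\rho^2}N. \tag{1.3}$$
We have $\varphi_K(\sigma)\ge\rho/2$, and for a Gaussian matrix $\delta_{NK+1}$ is typically at least of order $\sqrt{dNK/m}$. So (1.2) needs order $dNK\rho$ rows. Even a condition of the form $\delta_{NK+1}^2\lesssim N/\rho$ would need order $dK\rho$ rows.

For one fixed signal, Gaussian guarantees for OMP are given in [7, 8], and with decay in [9]. Rauhut [10] showed for random Fourier samples that guarantees of this kind cannot be made uniform over all sparse signals. We know of no earlier work that determines how the uniform number of measurements for BgOMP depends on $\sigma$, $d$ and $N$.

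In this paper we show that, for Gaussian matrices with sufficiently many blocks, the requirement $dNK\rho$ can be lowered to $M\log n$, and cannot be lowered below order $M$. The main point is the middle term of $M$ for $N\ge2$, which comes from the wrong blocks that the algorithm selects. A signal can influence these selections only through about $q$ bits per iteration, up to a logarithm. Conversely, that many bits suffice to steer the projection towards a later failure.

Section 2 collects notation and tools, and Section 3 contains the main results. Section 4 discusses the parameters. The steering construction is given in the Appendix.

## 2 Preliminaries

**Notations** From now on, $\Phi$ has independent $\mathcal N(0,1/m)$ entries. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_{2,1}=\sum_i\|x[i]\|$. The matrix $\Phi[\Lambda]$ consists of the blocks indexed by $\Lambda$. The projector onto its range is $P[\Lambda]$, and $P^\perp[\Lambda]=I-P[\Lambda]$. Thus $r^k=P^\perp[\Lambda^k]y$. The vector $e_1$ is the first coordinate vector of $\mathbb R^d$. The letters $C$ and $c'$ denote positive absolute constants that may change from line to line.

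**Lemma 2.1** Let $G$ be an $a\times b$ matrix with independent $\mathcal N(0,1)$ entries.

(a) ([15]) For $t\ge0$, we have $\|G\|\le\sqrt a+\sqrt b+t$ except with probability $e^{-t^2/2}$. If $a\ge b$, the least singular value is at least $\sqrt a-\sqrt b-t$ except with the same probability.

(b) ([16]) If $a\ge b$ and $z\neq0$ is fixed, then $\|z\|^2/z^T(G^TG)^{-1}z$ has the $\chi^2_{a-b+1}$ distribution.

(c) (Hypercontractivity, [17]) Let $z,z'$ be unit vectors with $|\langle z,z'\rangle|\le1/2$. If $\mathbb P(\|Gz\|\ge\tau)=p$, then $\mathbb P(\|Gz\|\ge\tau,\ \|Gz'\|\ge\tau)\le p^{4/3}$.

(d) For a unit vector $z$, write $G=(Gz)z^T+G'$. Then $G'$ is independent of $Gz$. For fixed $f$, the vector $G'^Tf$ is centered Gaussian with covariance at most $\|f\|^2I$.

**Lemma 2.2** (Sudakov minoration for random signs, [18]) Let $t_1,\dots,t_Q$ have entries in $[-1,1]$ and pairwise distances at least $a$. For a vector $\xi$ of independent uniform signs,
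$$\mathbb E\max_i\langle\xi,t_i\rangle\ge c'\min\{a\sqrt{\log Q},\,a^2\}.$$

**Lemma 2.3** Every $z\in\Sigma(K,\sigma)$ satisfies $\|z\|_{2,1}^2\le2\rho\|z\|^2$. Moreover, $z$ is a sum of restrictions $z_a$, each to at most $\lceil\rho\rceil$ blocks, with $\sum_a\|z_a\|\le2\|z\|$. Finally, $\sigma^{-\lfloor\rho/2\rfloor}\ge1/2$.

**Proof** Let $b_1\ge b_2\ge\cdots$ be the block norms. Then $(\sum_ib_i)^2\le2\sum_ib_i\sum_{j\ge i}b_j\le2\rho\sum_ib_i^2$.

If $\rho=K$, one piece suffices for the second claim. Otherwise $\sigma^{-\rho}=(1-1/\rho)^\rho\le1/e$, so the norms of consecutive groups of $\lceil\rho\rceil$ blocks decrease by a factor of at least $e$.

The last claim follows from $\sigma^{-1}\ge1-1/\rho$ and Bernoulli's inequality. □

Widely separated magnitudes allow us to prescribe a run. This device is used for OMP and orthogonal least squares in [13]; see also [14].

**Lemma 2.4** Let $z_1,\dots,z_{k+1}$ be $\sigma$-strongly-decaying vectors with disjoint block supports, and let $\emptyset=\Lambda_0\subset\dots\subset\Lambda_k$. Suppose that, for each $t\le k$:

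- $z_t$ is supported in $\Lambda_t$;
- $\Lambda_t\setminus\Lambda_{t-1}$ consists of $N$ blocks whose correlations with $P^\perp[\Lambda_{t-1}]\Phi z_t$ strictly exceed all the others.

Then, for small $\eta>0$, the signal $x=\sum_t\eta^{t-1}z_t$ is $\sigma$-strongly-decaying. Its noiseless run has $\Lambda^t=\Lambda_t$ for $t\le k$, and $r^k=\eta^kP^\perp[\Lambda_k]\Phi z_{k+1}$.

**Proof** The decay is clear. By induction, $r^{t-1}=\eta^{t-1}(P^\perp[\Lambda_{t-1}]\Phi z_t+O(\eta))$, and the strict inequalities persist for small $\eta$. □

## 3 Main Results

Put $\lambda=\log n$. Let $J=0$ if $\epsilon=0$, and $J=\lceil7\rho\lambda\rceil$ otherwise.

A run selects up to $NK$ indices, so the obvious bound on the number of possible selected sets is $e^{O(NK\lambda)}$. The first lemma shows that, without noise, the factor $NK$ can be replaced by $qK+N$.

**Lemma 3.1** Suppose that $CdNK\lambda\le m\le n/16$, with $C$ large. For each set $W$ of $N$ indices there is a family $\mathcal F(W)$, depending only on the blocks outside $W$, whose members are disjoint from $W$ and have at most $NK$ elements. With probability at least $1-5n^{-2}$, the following hold.

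(i) $\delta_s\le C\sqrt{sd\lambda/m}$ for all $s\le3NK$, and $\delta_{3NK}\le1/50$.

(ii) $\log|\mathcal F(W)|\le C\lambda(qK+N+NJ)$ for all $W$.

(iii) Let $x\in\Sigma(K,\sigma)$ and $\|v\|\le\epsilon<\min_{i\in S}\|x[i]\|$. If each of the first $k$ iterations selects a true index, $S\not\subset\Lambda^k$, and $W\cap(S\cup\Lambda^k)=\emptyset$, then $\Lambda^k\in\mathcal F(W)$.

**Proof** Apply Lemma 2.1(a) with $t^2=2(s+3)\lambda$ to each set of $s$ blocks. This gives (i) except with probability $2n^{-2}$. The same lemma gives
$$\|\Phi^Tf\|^2\ge\frac n{4m}\|f\|^2\ge4\|f\|^2\qquad(f\in\mathbb R^m) \tag{3.1}$$
except with probability $e^{-n/32}\le n^{-2}$.

If $N\le d$, let $\mathcal F(W)$ consist of all sets of at most $NK$ indices outside $W$. From now on assume that $N>d$.

*Plans.* A plan consists of the following data:

- a support $S$ of size at most $K$, listed in order of decreasing magnitude;
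- a length $k\le K$, and the iteration, if any, at which each true index is selected;
- the direction of each true block, rounded to an $n^{-9}$-net of the unit sphere of $\mathbb R^d$;
- the ratio of each magnitude to the preceding one, rounded to a grid of spacing $n^{-9}$ in $[0,1]$.

There are at most $e^{CdK\lambda}$ plans.

For an actual run, let $x^t$ be the restriction of $x$ to $S\setminus\Lambda^t$, and let $\mu_t$ be its largest block norm. Each nonzero block of $x^t/\mu_t$ is a direction multiplied by a product of ratios. Hence the plan determines vectors $z_t$, supported in $S$, such that
$$\|x^t/\mu_t-z_t\|\le K^2n^{-9}\le n^{-7}. \tag{3.2}$$

*Counting by rescaling.* Fix $W$ and a plan with $S\cap W=\emptyset$. Let $\tau=(V_1,\dots,V_k)$ range over sequences of disjoint sets outside $S\cup W$, where $V_t$ completes the true selections of iteration $t$ to $N$ indices. The plan and $\tau$ determine sets $\Lambda_t$ and vectors $p_t=P^\perp[\Lambda_t]\Phi z_t$.

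Put $\gamma=n^{-4}$. Let $A_\tau$ be the event that $\sum_{j\notin W}\|\Phi[j]\|_F^2\le2n$ and
$$(1+\gamma)\|\Phi[j]^Tp_{t-1}\|>\|\Phi[j']^Tp_{t-1}\|\qquad(t\le k,\ j\in V_t,\ j'\notin S\cup W\cup\Lambda_t). \tag{3.3}$$
Let $B_\tau$ be the event that (3.3) holds with $\gamma=0$. The events $B_\tau$ are disjoint, since their inequalities determine $V_1,V_2,\dots$ in turn.

Now multiply every block in $V_t$ by $(1+\gamma)^{k+1-t}$. This changes neither the true blocks nor any projector, so it fixes every $p_t$. It therefore maps $A_\tau$ into $B_\tau$. Its Jacobian is at least one, and on $A_\tau$ it multiplies the Gaussian density by at least
$$\exp\big(-mn((1+\gamma)^{2K}-1)\big)\ge\exp(-3mnK\gamma)\ge e^{-1}.$$
It follows that
$$\sum_\tau\mathbb P(A_\tau)\le e\sum_\tau\mathbb P(B_\tau)\le e. \tag{3.4}$$

Let $\mathcal F_0(W)$ consist of the final sets $\Lambda_k$, over all plans and all $\tau$ for which $A_\tau$ holds. It depends only on the blocks outside $W$. By (3.4), Markov's inequality and a union bound over $W$, we have $|\mathcal F_0(W)|\le n^{N+2}e^{CdK\lambda}$ for all $W$, except with probability $n^{-2}$.

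Form $\mathcal F(W)$ by adding at most $NJ$ arbitrary indices outside $W$ to members of $\mathcal F_0(W)$, keeping the sets of size at most $NK$. Then (ii) holds.

*Actual runs.* In (iii), let $k_0$ be the first time at which at most $J$ true indices remain, or $k$ if that is earlier. Then $k-k_0\le J$, so it suffices to show that $\Lambda^{k_0}\in\mathcal F_0(W)$.

Let $t<k_0$. If $\epsilon>0$, then $J<K$. Hence $\rho=\sigma/(\sigma-1)$ and $\mu_t\ge\sigma^J\epsilon\ge n^7\epsilon$. In either case, (i) and (3.2) give
$$\|r^t/\mu_t-p_t\|\le3n^{-7},\qquad\|r^t\|\ge0.9\mu_t .$$
The blocks in $\Lambda^{t+1}$ contribute at most $2\|r^t\|^2$ to $\|\Phi^Tr^t\|^2$. By (3.1), some unselected block has correlation at least $n^{-1/2}\|r^t\|$ with $r^t$, and so does every newly selected block.

Replacing $r^t/\mu_t$ by $p_t$ changes each correlation by at most $6n^{-7}$. Since $\gamma(0.9n^{-1/2}-6n^{-7})>12n^{-7}$, inequality (3.3) holds. The Frobenius bound follows from (i). □

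The second lemma is the converse statement about the wrong selections.

**Lemma 3.2** For all sufficiently small absolute constants $c>0$, the following holds. Suppose that
$$(m+N)^4\le L\le e^{cm},\qquad dNK/2<m\le3cK\sqrt{dq\rho}.$$
Then, with probability at least $1/2$, there is an $x\in\Sigma(K,\sigma)$ whose noiseless run has an iteration that selects no true index, although true indices remain.

Its proof is given in the Appendix.

**Theorem 3.3** There is an absolute constant $C$ such that each of the following statements holds with probability at least $1-1/n$.

(a) If $CM\log n\le m\le n/16$ and $\epsilon=0$, then BgOMP succeeds and returns $\hat x=x$ for every $x\in\Sigma(K,\sigma)$.

(b) If
$$C\big(M\log n+\rho\sqrt{dNK}\log^{3/2}n\big)\le m\le n/16,$$
then BgOMP succeeds and $\|\hat x-x\|\le2\epsilon$ for every $x\in\Sigma(K,\sigma)$ and every $v$ with $\|v\|\le\epsilon$ and $\min_{i\in S}\|x[i]\|>3\epsilon$.

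**Proof** As in [7], we use the independence of the wrong columns, here simultaneously for the whole family in Lemma 3.1.

Fix $W$ and condition on the blocks outside $W$. Let $\Lambda\in\mathcal F(W)$, and let $U$ be a set of at most $\lceil\rho\rceil$ indices outside $W\cup\Lambda$. The matrix $P[\Lambda]\Phi[U]$ is now fixed and has rank at most $2d\rho$. Lemma 2.1(a) and a union bound show that, except with probability $n^{-2}$, all such $W,\Lambda,U$ satisfy
$$\|\Phi[W]^TP[\Lambda]\Phi[U]\|\le C\|P[\Lambda]\Phi[U]\|\sqrt{\frac{(N+\rho)d\lambda+\log(1+|\mathcal F(W)|)}m}.$$

Assume also the conclusions of Lemma 3.1, and put $\delta=\delta_{3NK}$. Then
$$\|P[\Lambda]\Phi[U]\|\le\frac{\delta}{\sqrt{1-\delta}}\le2\delta,\qquad \|\Phi[W]^T\Phi[U]\|\le\delta_{N+\lceil\rho\rceil}.$$
Consequently
$$\|\Phi[W]^TP^\perp[\Lambda]\Phi[U]\|\le C\sqrt{\frac{(N+\rho)d\lambda}m}+\frac{C\lambda\sqrt{dNK(qK+NJ)}}m\le\frac1{100}\sqrt{\frac N\rho}. \tag{3.5}$$
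The last inequality uses the assumption on $m$ in (a) or (b).

Suppose that the first $k$ iterations were successful, and that the restriction $z$ of $x$ to $S\setminus\Lambda^k$ is nonzero. Then $\|r^k\|\ge\sqrt{1-\delta}\|z\|-\epsilon>\epsilon$, so the algorithm continues.

Put $\theta=\|z\|^2/\|z\|_{2,1}$. We have $\theta\ge\min_{i\in S}\|x[i]\|>3\epsilon$, and Lemma 2.3 gives $\theta\ge\|z\|/\sqrt{2\rho}$. Since $\langle z,\Phi^TP^\perp[\Lambda^k]\Phi z\rangle\ge(1-\delta)\|z\|^2$,
$$\max_{i\in S\setminus\Lambda^k}\|\Phi[i]^Tr^k\|\ge0.98\,\theta-1.01\,\epsilon. \tag{3.6}$$

Suppose that the next selected set $W$ contains no true index. Then $\Lambda^k\in\mathcal F(W)$. Applying (3.5) to the pieces of $z$ in Lemma 2.3, we obtain
$$\min_{j\in W}\|\Phi[j]^Tr^k\|\le\frac{2\|z\|}{100\sqrt\rho}+1.01\,\epsilon\le0.03\,\theta+1.01\,\epsilon .$$
This is smaller than the bound in (3.6), which contradicts the selection rule.

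Thus $S\subset\Lambda^k$ for some $k\le K$. At that time $\|r^k\|\le\epsilon$, and $\Phi(\hat x-x)=P[\Lambda^k]v$. Hence $\|\hat x-x\|\le\epsilon/\sqrt{1-\delta}\le2\epsilon$. □

**Theorem 3.4** There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $(m+N)^4\le L\le e^{cm}$ and $m\le cM$. Then, with probability at least $1/2$, there is an $x\in\Sigma(K,\sigma)$ on which BgOMP does not succeed, even with $\epsilon=0$.

**Proof** Taking $c$ small forces $m$ to be large, because $16\le L\le e^{cm}$.

*Case 1: $m\le dN(K-1)$.* Put $k=\lceil m/(dN)\rceil\le K-1$. For $t\le k+1$, let $z_t$ equal $e_1$ in block $t$ and zero elsewhere. Starting from $\Lambda_0=\emptyset$, obtain $\Lambda_t$ by adding the $N$ blocks most correlated with $P^\perp[\Lambda_{t-1}]\Phi z_t$, with ties broken at random.

The construction of $\Lambda_t$ treats all indices above $t$ symmetrically. So the probability that some $\Lambda_t$, $t\le k$, meets $\{t+1,\dots,k+1\}$ is at most
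$$\frac{Nk^3}{L-k}\le\frac{(m+N)^3}{L-m}<\frac12 .$$
Outside this event, almost surely the projected vectors are nonzero for $t\le k$, and there are no ties.

If $t\notin\Lambda_t$ for some $t\le k$, take the first such $t$. Lemma 2.4, applied to $z_1,\dots,z_t$, gives a signal for which iteration $t$ selects no true index. Otherwise apply it to $z_1,\dots,z_{k+1}$. The columns of $\Phi[\Lambda_k]$ span $\mathbb R^m$, so the algorithm stops without selecting block $k+1$.

In the remaining cases $m>dNK/2$. Since $m\le cM$, one of the last two terms of $M$ is then at least $m/(3c)$.

*Case 2: $dNK/2<m\le3cK\sqrt{dq\rho}$.* This is Lemma 3.2.

*Case 3: $dNK/2<m\le3cd\rho^2/N$.* Since $K\ge\rho$, we have $\rho\ge N^2/(6c)$. Fix disjoint sets $R$ and $W$ of sizes $\ell=\lfloor\rho/2\rfloor$ and $N$. By Lemma 2.3, there is a geometric sequence $(b_i)_{i\in R}$ of ratio $1/\sigma$ with
$$\sum_{i\in R}b_i^2=1,\qquad\frac1{2\sqrt\ell}\le b_i\le\frac2{\sqrt\ell}. \tag{3.7}$$
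Put
$$w=N^{-1/2}\sum_{j\in W}\Phi[j]e_1 \tag{3.8}$$
and $f=w/\|w\|$. For $i\in R$, let $a_i=\Phi[i]^Tf$ and $x[i]=b_ia_i/\|a_i\|$. Let $x$ vanish elsewhere.

Then $\Phi x=\alpha f+u'$, where $\alpha=\sum_ib_i\|a_i\|$ and $u'=(I-ff^T)\Phi x$. Given $f$, the matrix $(I-ff^T)\Phi[R]$ is independent of the $a_i$. With probability at least $0.9$,
$$c'\sqrt{\ell d/m}\le\alpha\le2,\qquad\|u'\|\le2,\qquad\|w\|\ge1/2 .$$
Apply Lemma 2.1(a),(d) to $(I-ff^T)\Phi[R]$ and to $\Phi[W]$, and note that $N\le\ell$. With probability at least $1/2$,
$$\max_{i\in R}\|\Phi[i]^T\Phi x\|\le\frac8{\sqrt\ell}+C\sqrt{\frac{d+\log\ell}m},$$
$$\min_{j\in W}\|\Phi[j]^T\Phi x\|\ge c'\sqrt{\frac{\ell d}{Nm}}-C\sqrt{\frac{\log\ell}m}.$$
Here $\ell d/(Nm)\ge1/(27c\ell)$ and $\ell/N\ge\sqrt{\rho/(54c)}$. For small $c$, the second bound therefore exceeds the first, and the first iteration selects no true index. □

**Remark 3.5** If $N\rho\le qK$, then $\rho\sqrt{dNK}\le K\sqrt{dq\rho}$. In this range, which includes all $N\le d$, the noisy bound also matches Theorem 3.4 up to a factor $\log^{3/2}n$. Outside it, we do not know whether the additional term is necessary.

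**Remark 3.6** Theorem 3.4 concerns Gaussian matrices and the conclusion of [1], namely a true selection in every iteration. It does not exclude better designed matrices. Nor does it exclude recovery after an unsuccessful iteration, which is studied in [11, 12].

## 4 Discussion of the Parameters

The middle term of $M$ is the largest exactly when
$$\frac{dN^2}q\le\rho\le\Big(\frac{K^2N^2q}d\Big)^{1/3}.$$
In this range two effects compete. A failure needs $N$ wrong blocks to win at once, which requires a bias of order $\sqrt{N/\rho}$ in the projected correlations. But the signal can produce a bias of order $K\sqrt{Ndq}/m$.

For $d=1$, the two factors $\sqrt N$ cancel. For larger blocks, the number of measurements grows like $\sqrt N$ until $N$ reaches $d$.

As an illustration, take $d=K^{0.2}$, $\rho=K^{0.5}$ and $L=K^8$. The table lists exponents of $K$. They are computed from (1.2) and (1.3), not by simulation.

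| $N$ | $dNK$ | $K\sqrt{dq\rho}$ | $d\rho^2/N$ | rows needed for success | rows needed for (1.2) |
|---|---|---|---|---|---|
| $1$ | 1.20 | 1.35 | 1.20 | **1.35** | 1.70 |
| $K^{0.1}$ | 1.30 | 1.40 | 1.10 | **1.40** | 1.80 |
| $K^{0.2}$ | 1.40 | 1.45 | 1.00 | **1.45** | 1.90 |
| $K^{0.25}$ | 1.45 | 1.45 | 0.95 | **1.45** | 1.95 |

## Appendix Proof of Lemma 3.2

Let $G$ be an $m\times\nu$ standard Gaussian matrix, and let $f,f'$ be unit vectors with $|\langle f,f'\rangle|\le0.6$. Then
$$\|G^Tf\|^2-\|G^Tf'\|^2=\langle G^T(f+f'),\,G^T(f-f')\rangle, \tag{A.1}$$
and the two factors are independent. So this variable is symmetric, its second moment is at most $4\nu$, and its absolute mean is at least $c'\sqrt\nu$.

We first prove two auxiliary lemmas.

**Lemma A.1** Let $m$ be large. Let $\mathcal H\subset\mathbb R^m$ have dimension at least $m/2$, and let $f_\pm$ be unit vectors in a plane $\mathcal E\subset\mathcal H$. Consider a random matrix with $\nu\le m/8$ columns in $\mathcal H$. Let $A$ be its component in $\mathcal E$. Suppose that its component $B$ in $\mathcal H\ominus\mathcal E$ is independent of $A$ and has independent $\mathcal N(0,1/m)$ entries. Let $\Pi$ project onto the orthogonal complement of its range, and put
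$$X=\|A^Tf_-\|^2-\|A^Tf_+\|^2,\qquad Y=\log\frac{\|\Pi f_+\|^2}{\|\Pi f_-\|^2},$$
$$h=(\mathbb E\|A\|_F^4)^{1/2},\qquad \omega=(\mathbb EX^2)^{1/2}+h/\sqrt m .$$
Then:

- $\mathbb EY^2\le C\omega^2$ and $\mathbb E\max\{Y,0\}\ge\mathbb E\max\{X,0\}-Ch\omega$;
- $\mathbb EY\ge\mathbb EX-Ch\omega$, if $\mathbb EX\ge0$;
- $\mathbb E(1-\|\Pi f\|^2)\le Ch$ for every unit vector $f\in\mathcal E$.

**Proof** Put $H=A(B^TB)^{-1}A^T$, $t=\operatorname{tr}H$ and $\mu_\pm=f_\pm^THf_\pm$. Since $H$ is $2\times2$, every unit vector $f\in\mathcal E$ satisfies
$$\|\Pi f\|^2=\min_z\big(\|f-Az\|^2+\|Bz\|^2\big)=f^T(I+H)^{-1}f=\frac{1+t-f^THf}{\det(I+H)}.$$
In particular $1-\|\Pi f\|^2\le t$. By the mean value theorem, $Y=(\mu_--\mu_+)/\zeta$ for some $\zeta\in[1,1+t]$. Hence
$$|Y|\le|\mu_--\mu_+|,\qquad|Y-(\mu_--\mu_+)|\le t\,|\mu_--\mu_+| .$$

Given $A$, Lemma 2.1(b) shows that $f^THf$ is distributed as $\|A^Tf\|^2m/\chi^2_a$, where $a=\dim\mathcal H-\nu-1$. The factor $m/\chi_a^2$ has mean $\kappa\in[1,4]$ and variance $O(1/m)$. Therefore
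$$\mathbb E(\mu_--\mu_+\mid A)=\kappa X,\qquad\mathbb E(\mu_--\mu_+)^2\le C\omega^2,\qquad\mathbb Et^2\le Ch^2 .$$
The claims follow from the Cauchy–Schwarz and Jensen inequalities. □

**Lemma A.2** Let $d\le m$, and let $\mathcal P$ be a fixed set of blocks with $m^4/2\le|\mathcal P|\le e^{m/4}$. Put $Z_j(f)=m\|\Phi[j]^Tf\|^2-d$. With probability tending to one as $m\to\infty$, all unit vectors $f,f'$ with $|\langle f,f'\rangle|\le1/2$ satisfy
$$|\operatorname{avg}Z_j(f)|\le\frac{C\sqrt d}{m^{3/2}},\qquad\operatorname{avg}Z_j(f)^2\le Cd,\qquad\operatorname{avg}|Z_j(f)-Z_j(f')|\ge c'\sqrt d, \tag{A.2}$$
where the averages are over $j\in\mathcal P$.

**Proof** The first bound is Lemma 2.1(a) applied to $\Phi[\mathcal P]^T$.

Except with probability $|\mathcal P|e^{-m/2}$, all $\|\Phi[j]\|\le3$. Then $|Z_j|\le9m$, and $Z_j$ is $18m$-Lipschitz. It is therefore enough to treat an $m^{-3}$-net, which has $e^{O(m\log m)}$ points, allowing inner products up to $0.6$.

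At a fixed point, $\min\{Z_j^2,81m^2\}$ has mean at most $2d$. By Chernoff's bound, its average exceeds $3d$ with probability at most $e^{-c'm^2}$.

For a fixed pair, use (A.1) and the lower-tail inequality for nonnegative variables. The last average in (A.2) is below half its mean with probability at most $e^{-c'|\mathcal P|}$. A union bound finishes the proof. □

We now prove Lemma 3.2. Absolute constants are chosen in the following order: a large integer $g_0$, a small $\beta\le2^{-3g_0}$, a small $c_1\le1/(8g_0)$, and finally $c$. The hypotheses imply
$$K\ge\rho\ge\frac{dN}{36c^2},\qquad\frac{dN}m<\frac2K. \tag{A.3}$$
Thus $m$, $K$ and $\rho/(dN)$ can be assumed as large as needed. In particular $\sigma\le2$.

### Step 1. The blocks and the potential

If $N<3g_0$, put $g=N$. Otherwise choose $g\in\{g_0,g_0+1\}$ so that $N'=N-g$ is even. Then $N'\ge N/2\ge g$.

Let $k=\lfloor c_1K\rfloor$ and $\ell=\lfloor\rho/2\rfloor$. Fix disjoint sets $R,W,T_1,\dots,T_k$ with $|R|=\ell$, $|W|=N$ and $|T_t|=g$. Note that $\ell+gk\le K$. The remaining indices form the *pool* $\mathcal P$, except that one is set aside if necessary to make $|\mathcal P|$ even.

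Let $z_*$ be supported on $R$, with $z_*[i]=b_ie_1$ and $b_i$ as in (3.7). Put $u=\Phi z_*$, and define $w$ by (3.8). These are independent $\mathcal N(0,I/m)$ vectors. Define
$$\Psi(\Lambda)=\log\frac{\|P^\perp[\Lambda](u+w)\|^2}{\|P^\perp[\Lambda](u-w)\|^2},\qquad\Delta(\Lambda)=\|P[\Lambda]u\|^2+\|P[\Lambda]w\|^2 .$$
Let $f_\pm(\Lambda)$ be the unit vectors in the directions $P^\perp[\Lambda](u\pm w)$, and let $\mathcal E(\Lambda)$ be their span.

We build $\Lambda$ in $k$ rounds, aiming to make $\Psi$ large. Round $t$ is either rejected, or adds $T_t$ together with $N-g$ pool blocks. So $d|\Lambda|\le m/4$ throughout.

With probability at least $0.99$, the Gram matrix of $u,w$ is within $C/\sqrt m$ of $I$. We halt at once if this fails. We also halt if $\Delta(\Lambda)>1/100$ after a round. Whenever the Gram bound holds and $\Delta(\Lambda)\le1/50$, we have
$$|\langle f_+(\Lambda),f_-(\Lambda)\rangle|\le1/2,\qquad \|P^\perp[\Lambda](u\pm w)\|\ge1.$$

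Call a vector $z$ supported on $T_t$ *admissible* if it is $\sigma$-strongly-decaying and each of its $g$ blocks has norm at least $\beta\|z\|>0$.

Put $s=\sqrt{Ndq}/m$. In Steps 2 and 3 we define the rounds so that, before halting and conditionally on the past, the increments $Y_t$ of $\Psi$ and $D_t$ of $\Delta$ satisfy
$$\mathbb EY_t\ge a_0s,\qquad\mathbb EY_t^2\le A_0s^2,\qquad\mathbb ED_t\le A_0Nd/m. \tag{A.4}$$
Here $a_0,A_0>0$ depend only on $g_0$.

### Step 2. A round when $N<3g_0$

Expose $\Phi[T_t]$, and accept the round if adding $T_t$ increases $\Psi$. Let $z_t$ be a fixed vector on $T_t$ with block norms $1,1/2,\dots,2^{1-N}$. It is admissible.

Apply Lemma A.1 to $P^\perp[\Lambda]\Phi[T_t]$. By (A.1),
$$\mathbb E\max\{X,0\}\ge c'\sqrt{Nd}/m,\qquad\omega\le C\sqrt{Nd}/m,\qquad h\le CNd/m\le C/K .$$
Since $q<3g_0$, this gives (A.4).

### Step 3. A round when $N\ge3g_0$

We expose the pool blocks only along subspaces determined by data already exposed. By rotation invariance, their remaining components stay independent and Gaussian.

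At the start of a round, the unselected pool blocks have been exposed only along
$$\mathcal S=\operatorname{span}(u,w,\operatorname{range}\Phi[\Lambda]).$$
Write $T=T_t$, $\mathcal P'=\mathcal P\setminus\Lambda$, $q'=\min\{N',gd\}$ and $Q=\lceil e^{q'/20}\rceil$. Then $q'\ge g$ and $q/2\le q'\le gq$. Also, $|\mathcal P'|$ is even and at least $m^4/2$.

*Candidate residuals.* Expose $\Phi[T]$, and put
$$\mathcal D=\operatorname{range}(P^\perp[\Lambda]\Phi[T])\cap\{u,w\}^\perp .$$
Almost surely $\dim\mathcal D=gd-2$. This space is orthogonal to both $\mathcal S$ and $\mathcal E(\Lambda\cup T)$.

Using fresh auxiliary randomness, draw independent uniform unit vectors $p_1,\dots,p_Q\in\mathcal D$. Write $p_i=P^\perp[\Lambda]\Phi z^{(i)}$, with $z^{(i)}$ supported on $T$. Accept the round if all of the following hold:

- $\Delta(\Lambda\cup T)\le1/50$;
- $|\langle p_i,p_{i'}\rangle|\le1/2$ for $i\ne i'$;
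- at least half of the $z^{(i)}$ are admissible.

The first condition fails with probability $O(1/K)$, by Markov's inequality. The second fails with probability at most $2Q^2e^{-(gd-2)/8}$, which is small for large $g_0$.

For the third, right rotation invariance of $\Phi[T]$ shows that the direction of $z^{(i)}$ is uniform in $\mathbb R^{gd}$. Its block norms are thus proportional to independent $\chi_d$ variables. The logarithm of a ratio of two such variables has density at most $C\sqrt d$, and $\log\sigma\le2/\rho$. So the decay requirement fails with probability at most $Cg^2\sqrt d/\rho$, which is small by (A.3).

The lower bound on the block norms also fails with small probability, uniformly in $d$, once $\beta$ is small. By Markov's inequality, the third condition holds with probability close to one. Hence the round is accepted with probability at least $1/2$.

*Scores.* Suppose that the round is accepted. Put $\mathcal S'=\mathcal S+\operatorname{range}\Phi[T]$, and expose the pool along $\mathcal S'\ominus\mathcal D$. With $f_\pm=f_\pm(\Lambda\cup T)$, this determines the scores
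$$X_j=Z_j(f_-)-Z_j(f_+).$$

It also determines whether (A.2) holds for the vectors of $\mathcal E(\Lambda\cup T)$. If it does not, we halt. For the purposes of (A.4), we then assign the value $\sqrt{N'q'd}/m$ to the pool's contribution to $Y_t$. This never occurs on the event of Lemma A.2.

Selected pool blocks have score zero. So the averages over $\mathcal P'$ satisfy
$$|\operatorname{avg}X_j|\le C\sqrt d\,m^{-3/2},\qquad\operatorname{avg}X_j^2\le Cd,\qquad\operatorname{avg}|X_j|\ge c'\sqrt d .$$
Split $\mathcal P'$ into equal halves $\mathcal P_+$ and $\mathcal P_-$, containing the larger and the smaller scores. Half the difference of their mean scores equals the mean absolute deviation from a median. That is at least half the mean absolute deviation from the mean, and hence at least $c'\sqrt d$.

*Choosing the wrong blocks.* Next expose the pool along $\mathcal D$. These components are independent and identically distributed over $j\in\mathcal P'$, and are independent of the scores.

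Let $V_i$ be the $N'$ blocks of $\mathcal P'$ most correlated with $p_i$. Among admissible candidates, take the first $i$ that maximizes
$$|V_i\cap\mathcal P_+|-|V_i\cap\mathcal P_-|,$$
and call the maximum $b$. Put $z_t=z^{(i)}$ and $V=V_i$, and add $T\cup V$ to $\Lambda$. We claim that
$$\mathbb Eb\ge c'\sqrt{N'q'},\qquad\mathbb Eb^2\le CN'q'. \tag{A.5}$$

Each $V_i$ is a uniform subset of $\mathcal P'$. So the second bound follows from Hoeffding's inequality for sampling without replacement [19] and a union bound.

For the first bound, match $\mathcal P_+$ with $\mathcal P_-$. Define $t_i$ to have coordinate $1_{V_i}(j)-1_{V_i}(j')$ at the matched pair $(j,j')$. Swapping the $\mathcal D$-components within each pair, independently at random, preserves their law. Hence
$$\mathbb Eb=\mathbb E\,\mathbb E_\xi\max_{i\ \rm admissible}\langle\xi,t_i\rangle,$$
where $\xi$ is a vector of independent signs. The inner expectation is always nonnegative.

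Fix two candidates $i\neq i'$. Choose a threshold that the correlation of one block exceeds with probability $p=4N'/|\mathcal P'|$. By Chernoff's bound, at least $N'$ blocks exceed it for each of the two candidates, except with probability $2e^{-N'}$.

A matched pair and the two candidates give four exceedance events. Call the pair a *collision* if at least two of them occur. By Lemma 2.1(c), this has probability at most $6p^{4/3}$. The pairs are independent, so the probability of at least $N'/4$ collisions is at most
$$(48e\,p^{1/3})^{N'/4}\le e^{-N'} .$$

Outside these exceptional events, at least $N'/2$ elements of $V_i$ lie in pairs without a collision. At each of those pairs, $t_i=\pm1$ and $t_{i'}=0$. Thus $\|t_i-t_{i'}\|^2\ge N'/2$.

Since $3Q^2e^{-N'}\le1/2$, this separation holds for all pairs of candidates with probability at least $1/2$. Lemma 2.2 now proves (A.5).

*The increment.* The choice of $V$ is equivariant under permutations within $\mathcal P_+$ and within $\mathcal P_-$. Given $b$, its two parts are therefore independent uniform subsets of the prescribed sizes. In particular, each block belongs to $V$ with probability at most $2N'/|\mathcal P'|$. From (A.5) and the score bounds,
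$$\mathbb E\sum_{j\in V}X_j\ge c'\sqrt{N'q'd},\qquad\mathbb E\Big(\sum_{j\in V}X_j\Big)^2\le CN'q'd .$$

The components of $\Phi[V]$ orthogonal to $\mathcal S'$ are still unexposed. So Lemma A.1 applies to the passage from $\Lambda\cup T$ to $\Lambda\cup T\cup V$, where $\Lambda$ denotes the set at the start of the round.

In that application $X=m^{-1}\sum_{j\in V}X_j$. By (A.2), the Cauchy–Schwarz inequality and the bound on inclusion probabilities, $h\le CN'd/m\le C/K$. This part of $Y_t$ therefore has mean at least $c'\sqrt{N'q'd}/m$ and second moment at most $CN'q'd/m^2$.

For the passage from $\Lambda$ to $\Lambda\cup T$, apply Lemma A.1 before conditioning on acceptance. It bounds the second moment of the increment by $Cgd/m^2$.

None of these constants depends on $g_0$, and $N'q'\ge g^2$. For large $g_0$, the gain from $V$ thus dominates the possible loss from $T$. This proves the first two bounds in (A.4). The third follows from the last assertion of Lemma A.1.

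We finish the round by exposing $\Phi[V]$ completely, and then exposing the unselected pool blocks along the new space $\mathcal S$.

### Step 4. The accumulated bias

By (A.3) and (A.4), the final value of $\Delta$ has mean at most $2A_0c_1$. For small $c_1$, it exceeds $1/100$ with probability at most $0.01$. Together with Lemma A.2, this shows that we halt with probability at most $0.03$.

The martingale $\sum_t(Y_t-\mathbb E(Y_t\mid\text{past}))$ has variance at most $A_0ks^2$, and $k$ is large. By Chebyshev's inequality, with probability at least $0.9$ we do not halt and $\sum_tY_t\ge a_0ks/2$.

The initial value satisfies $|\Psi(\emptyset)|\le C/\sqrt m$. This is negligible, because $Ks\ge1/(3c\sqrt\rho)$ and $m\ge\rho/2$. Moreover,
$$4\langle w,P^\perp[\Lambda]u\rangle=\|P^\perp[\Lambda](u-w)\|^2\big(e^{\Psi(\Lambda)}-1\big).$$
So the final set satisfies
$$\langle w,P^\perp[\Lambda]u\rangle\ge a_1\frac{K\sqrt{Ndq}}m, \tag{A.6}$$
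where $a_1>0$ does not depend on $c$.

### Step 5. The algorithm makes these selections

For an accepted round, let $p$ be the unit vector in the direction $P^\perp[\Lambda]\Phi z_t$, with $\Lambda$ the set at the start of that round. We show that, with probability at least $0.9$, in every accepted round the added blocks are strictly the $N$ most correlated with $p$. In this step $c'$ may depend on $\beta$, but not on $c$.

By Lemma 2.1(a), except with probability $2e^{-c'm}$ in each round,
$$\big\|\Phi[T_t]^TP^\perp[\Lambda]\Phi[T_t]-(1-d|\Lambda|/m)I\big\|\le\beta/10 .$$
Admissibility then gives every block of $T_t$ a correlation of at least $\beta/2$.

*Suppose that $N<3g_0$.* Before acceptance is decided, and given all blocks outside $T_t$, the vector $p$ is uniform on a sphere in a space of dimension at least $m/2$. A block of norm at most $3$ therefore has correlation above $\beta/3$ with probability at most $e^{-c'm}$. All blocks have norm at most $3$, except with probability $Le^{-m/2}$. A union bound suffices, since $kL\le2me^{cm}$.

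*Suppose that $N\ge3g_0$.* For each candidate, the pool correlations are independent copies of $\chi_d/\sqrt m$. Define $\tau_0$ by $\mathbb P(\chi_d/\sqrt m\ge\tau_0)=m^{-3}$. The expected number of pool correlations above $\tau_0$ is at least $m/2$, while $N'\le2m/K$.

Except with probability $2kQLe^{-c'm}$, every candidate in every accepted round therefore has all pool correlations below $\beta/3$, and at least $N'$ of them above $\tau_0$. This probability is small because $\log Q\le N\le2m/K$. Ties have probability zero.

It remains to show that the unselected blocks outside $\mathcal P\cup T_t$ have correlations below $\tau_0$. In a given round, each of them violates this with probability at most $m^{-3}$:

- A block of a later $T_{t'}$, or the block set aside, is independent of $p$.
- Consider a block of an earlier, rejected $T_{t'}$. On the event of that rejection, the construction agrees with the one that omits round $t'$. The latter is independent of $\Phi[T_{t'}]$.
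- The construction depends on $\Phi[R]$ and $\Phi[W]$ only through $u$ and $w$, and $p$ is orthogonal to both. By Lemma 2.1(d), for $j\in R\cup W$ the vector $\Phi[j]^Tp$ is conditionally centered Gaussian, with covariance at most $I/m$.

The union of these events has probability at most $k(K+N+1)m^{-3}\le C/m$.

### Step 6. The unsuccessful iteration

Apply Lemma 2.4 to the vectors $z_t$ of the accepted rounds, followed by $z_*$. We obtain a signal $x\in\Sigma(K,\sigma)$ whose run reaches the final set $\Lambda$. The remaining true indices are those of $R$, and the residual is a positive multiple of $\tilde u=P^\perp[\Lambda]u$.

We have $\|\tilde u\|^2\le2$. By Lemma 2.1(a),(d), (3.7) and (A.6), outside a further event of probability $0.1$,
$$\max_{i\in R}\|\Phi[i]^T\tilde u\|\le\frac4{\sqrt\ell}+C\sqrt{\frac{d+\log K}m},$$
$$\min_{j\in W}\|\Phi[j]^T\tilde u\|\ge a_1\frac{K\sqrt{dq}}m-C\sqrt{\frac{\log K}m}.$$
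The hypothesis on $m$, together with $\rho\le K$ and $d\le K$, gives
$$\frac{K\sqrt{dq}}m\ge\frac1{3c\sqrt\rho},\qquad\Big(\frac{K\sqrt{dq}}m\Big)^2\ge\frac{\sqrt{Kd}}{3cm}\ge\frac{d+\log K}{6cm}.$$
For small $c$, all $N$ blocks of $W$ therefore have strictly larger correlations than every remaining true block. The next iteration selects no true index.

The events used in Steps 4–6 hold together with probability at least $0.7$. The existence of such a signal depends only on $\Phi$, and not on the auxiliary randomness. This proves Lemma 3.2. □
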